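# Flattening products: the width needed for multiplication by shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of $d$ numbers is a standard example of the power of depth: with one hidden layer, approximating it arbitrarily well takes exponentially many neurons. We study what it takes to reach a given uniform error $\epsilon$ on $[-1,1]^d$, and find that the answer is polynomial. One hidden layer of $\tilde O(d/\epsilon^2)$ sinusoids, or of $\tilde O(d^2/\epsilon^2)$ ReLUs or sigmoids, suffices. Conversely, $(d/\epsilon^2)^{1-o(1)}$ neurons are necessary whenever $\log(1/\epsilon)=o(d)$, even if the weights are unbounded and each neuron has its own continuous activation. We also show that two hidden layers of $O(d^2)$ smooth neurons reach every accuracy, which disproves a conjecture of Rolnick and Tegmark.

## 1 Introduction

Multiplication is a basic component of constructions in neural network approximation, and it is often used to explain why depth helps. A binary tree of $O(d)$ smooth neurons multiplies $d$ numbers to any accuracy. In contrast, the "no-flattening theorem" of Lin, Tegmark, and Rolnick (2017) shows that one hidden layer needs $2^d$ neurons to match the Taylor expansion of the product. Rolnick and Tegmark (2018) obtained the same number for uniform approximation in the limit of vanishing error. They conjectured that, in this limit, $k$ hidden layers need $2^{\Theta(d^{1/k})}$ neurons.

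These results leave open how many neurons are needed at a given accuracy, and they do not apply to ReLU networks. In this paper, we study the problem

$$
\sup_{x\in[-1,1]^d}\Big|\,a_0+\sum_{j=1}^m a_j\,\sigma(w_j^{\mathsf T}x+b_j)-\prod_{i=1}^d x_i\,\Big|\le\epsilon . \tag{P}
$$

Let $W_\sigma(d,\epsilon)$ be the least width $m$ for which (P) has a solution. Let $W_*(d,\epsilon)$ be the least width when each neuron may use a different continuous activation. The weights are unrestricted in both cases.

The cube $[-1,1]^d$ is the one on which the product has range $[-1,1]$. A solution to (P) must approximate parity on the $2^d$ vertices and follow the decay of the product away from each of them. The direction of fastest decay is different at every vertex.

**Key message.** The exponential cost of flattening a product comes entirely from demanding exponentially small error. A network does not need a neuron aligned with each vertex, because the product is exactly an average of uniformly bounded oscillating ridge functions. Sampling from this average gives a small network, and no choice of activations or weights does substantially better.

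### 1.1 Our contributions

Three informal theorems summarize the results.

**Informal Theorem 1** (Products can be flattened). *For every $\epsilon\in(0,1/3]$:*

- *$W_{\cos}(d,\epsilon)=\tilde O(d/\epsilon^2)$.*
- *$W_\sigma(d,\epsilon)=\tilde O(d^2/\epsilon^2)$ if $\sigma$ is the ReLU or any real-analytic function other than a polynomial.*

Section 3 proves this in a form that covers every polynomial with bounded coefficient sum. The dependence on the degree is logarithmic for sinusoids and nearly linear for the other activations.

**Informal Theorem 2** (No activation does better). *If $2^{-o(d)}\le\epsilon\le1/3$, then $W_*(d,\epsilon)\ge(d/\epsilon^2)^{1-o(1)}$.*

This is proved in Section 4. In this range, both $W_*$ and $W_{\cos}$ therefore equal $(d/\epsilon^2)^{1+o(1)}$. For ReLU and the other analytic activations, the exponent of $\epsilon$ is optimal, but a factor of about $d$ separates our bounds. The two theorems also locate the onset of hardness on larger cubes: constant error on $[-R,R]^d$ is achievable with polynomial width if and only if $R\le1+O(\log d/d)$.

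**Informal Theorem 3** (The Rolnick–Tegmark conjecture is false). *For a smooth activation with nonzero Taylor coefficients, two hidden layers with $2(d+1)^2$ neurons in total approximate the product arbitrarily well on every bounded domain.*

Section 5 gives the formal statement and its short proof.

### 1.2 Related work

**Approximating products.** Deep ReLU networks multiply efficiently (Yarotsky, 2017). Blanchard and Bennouna (2020) approximate the product on $[0,1]^d$ with two hidden layers and $\mathrm{poly}(d,1/\epsilon)$ ReLUs, by composing logarithms with an exponential. The closest work on one hidden layer is that of Shapira (2023). It proves an exponential lower bound for ReLU networks on domains where the product is exponentially large, and shows that width polynomial in $d$ suffices on $[0,1]^d$ for each fixed accuracy. Our upper bound is polynomial in $d$ and $1/\epsilon$ jointly. It also allows signed inputs, for which the product is large near all $2^d$ vertices rather than near one.

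**Fourier representations and averaging.** Building a network by sampling a Fourier representation goes back to Barron (1993), who also observed that such representations can be multiplied. Our uniform sampling argument is the one used for random features (Rahimi and Recht, 2007). The triangle-wave expansion in Section 3.1 is classical: it underlies the interpolation formula that proves Bernstein's inequality (see Boas, 1954).

On the discrete cube $\{\pm1\}^d$, Ardeshir, Hsu, and Sanford (2023) approximate parity and other periodic ridge functions by averaging over random directions that agree on the vertices. They truncate each ridge function to the slab that contains a typical input. We use their truncated sawtooth technique in the ReLU construction.

**Lower bounds for sums of ridge functions.** Maiorov (1999) proved lower bounds with arbitrary activations for worst-case members of smoothness classes in fixed dimension. For explicit high-dimensional targets, the separations of Eldan and Shamir (2016) and Daniely (2017) use an unbounded domain and a bound on the weights, respectively.

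Our argument is a robust form of the partial derivative method (Nisan and Wigderson, 1997). We access derivative tensors through score functions, as do Janzamin, Sedghi, and Anandkumar (2015), and we finish with a rank bound of Alon (2003).

**Algebraic circuits.** Section 5 uses truncated power series and coefficient extraction. Both are familiar tools for constructing arithmetic circuits of small depth (Shpilka and Wigderson, 2001; Saxena, 2008).

## 2 Preliminaries

### 2.1 Notation

Let $Q:=[-1,1]^d$ and $\Pi(x):=x_1\cdots x_d$. We say that $F$ *$\epsilon$-approximates* $f$ if $|F-f|\le\epsilon$ on $Q$. Throughout, $\epsilon\in(0,1/3]$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$.

A *ridge function* has the form $x\mapsto g(w^{\mathsf T}x)$ with $g\colon\mathbb R\to\mathbb R$ continuous. Thus $W_*(d,\epsilon)$ is the least number of ridge functions whose sum $\epsilon$-approximates $\Pi$, and $W_*\le W_\sigma$ for every continuous $\sigma$.

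Tensors carry the entrywise Euclidean inner product and norm $\|\cdot\|$. The orthogonal projection onto a subspace $V$ is $\operatorname{proj}_V$.

A continuous activation $\sigma$ is *regular at $z_0$* if it is infinitely differentiable near $z_0$ and $\sigma^{(j)}(z_0)\ne0$ for all $j\ge0$. A real-analytic function that is not a polynomial is regular at some point, since its derivatives have countably many zeros in total. This covers the sigmoid, tanh, softplus, and GELU.

### 2.2 Three standard tools

The first two lemmas are standard, and their proofs are included in Appendix A.

**Lemma 1** (Sampling). *Let $h\colon Q\to[-7,7]$ be a random function that is $L$-Lipschitz for $\|\cdot\|_\infty$, where $L$ is random and $\mathbb EL\le L_0$ for some $L_0\ge1$. Let $N\ge0$ be an integrable random variable on the same probability space. For some $M=O(d\log(L_0/\epsilon)/\epsilon^2)$, there are realizations $(h_j,L_j,N_j)_{j\le M}$ with*

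$$
\sup_{x\in Q}\Big|\frac1M\sum_jh_j(x)-\mathbb Eh(x)\Big|\le\epsilon,\qquad \sum_jL_j\le4ML_0,\qquad\sum_jN_j\le4M\,\mathbb EN .
$$

**Lemma 2** (Univariate polynomials; see Pinkus, 1999). *Let $\sigma$ be regular at $z_0$, and let $q$ be a univariate polynomial of degree at most $r$. There are coefficients $a_0(h),\dots,a_r(h)$ such that $\sum_{l=0}^ra_l(h)\sigma(z_0+lhz)\to q(z)$ as $h\to0$, uniformly on bounded sets.*

**Lemma 3** (Alon, 2003). *There is an absolute constant $c>0$ with the following property. If a real $N\times N$ matrix has unit diagonal and off-diagonal entries of magnitude at most $\xi$, where $N^{-1/2}\le\xi<1/2$, then its rank is at least $c\log N/(\xi^2\log(1/\xi))$.*

## 3 One hidden layer multiplies with polynomially many neurons

The main result of this section implies Informal Theorem 1 by taking $p=\Pi$ and $D=d$.

**Theorem 4.** *Let $p$ be a polynomial in $d$ variables with degree at most $D\ge1$ and $\|p\|_1=1$. For some $M=O(d\log(D/\epsilon)/\epsilon^2)$, the polynomial $p$ is $\epsilon$-approximated by one hidden layer of each of the following kinds:*

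1. *$M$ cosine neurons;*
2. *$O(MD\sqrt{\log(1/\epsilon)})$ ReLU neurons, with all parameters bounded by $\mathrm{poly}(d,D,1/\epsilon)$;*
3. *$O(M(D\log(2D)+\log(1/\epsilon)))$ neurons with any activation that is regular at some point.*

### 3.1 Polynomials are averages of bounded sinusoids

Suppose the identity on $[-1,1]$ is a combination of complex exponentials whose coefficients have total magnitude $\lambda$. Multiplying $D$ copies represents a monomial with total magnitude $\lambda^D$, so any constant $\lambda>1$ is too large.

Extending the identity to a triangle wave achieves $\lambda=1$, but its frequencies have heavy tails. Rounding the corners at scale $1/D$ controls the tails and keeps $\lambda\le1+1/D$.

**Lemma 5.** *For every integer $D\ge1$, there are a number $\lambda\in[1,1+1/D]$ and real random variables $(\omega,\theta)$ such that*

$$
z=\lambda\,\mathbb E\,e^{\mathrm i(\omega z+\theta)}\qquad\text{for all }z\in[-1,1].
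$$

*Moreover, $\omega$ is symmetrically distributed, $\mathbb E|\omega|=O(\log(2D))$, and $\mathbb E\omega^2=O(D)$.*

*Proof.* Let $\Lambda$ be the $4$-periodic function with $\Lambda(z)=1-|z-1|$ on $[-1,3]$. It equals $z$ on $[-1,1]$, and it has the absolutely convergent Fourier series

$$
\Lambda(z)=\sum_{k\in\mathbb Z,\ k\text{ odd}}\frac4{\pi^2k^2}\,e^{\mathrm i\pi k(z-1)/2}. \tag{1}
$$

Let $\delta:=1/(D+1)$, and let $U$ be the average of two independent uniform variables on $[-1,1]$. If $|z|\le1$, then $(1-\delta)z+\delta U\in[-1,1]$. Therefore

$$
(1-\delta)z=\mathbb E\Lambda((1-\delta)z+\delta U)=\sum_{k\text{ odd}}q_k\,e^{\mathrm i\pi k((1-\delta)z-1)/2},
\qquad q_k:=\frac4{\pi^2k^2}\Big(\frac{\sin(\pi k\delta/4)}{\pi k\delta/4}\Big)^2 .
$$

The $q_k$ are nonnegative, and their sum is $q=\mathbb E\Lambda(1+\delta U)\in[1-\delta,1]$. Draw an odd integer $\kappa$ with $\mathbb P[\kappa=k]=q_k/q$, and set

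$$
\omega:=\pi(1-\delta)\kappa/2,\qquad\theta:=-\pi\kappa/2,\qquad\lambda:=q/(1-\delta).
$$

This gives the identity and the range of $\lambda$. Symmetry follows from $q_k=q_{-k}$. The moment bounds follow from $q\ge1/2$ and $q_k=O(\min\{k^{-2},D^2k^{-4}\})$. ∎

**Lemma 6.** *For $p$ as in Theorem 4, there are random $a\in[-e,e]$, $w\in\mathbb R^d$, $b\in\mathbb R$, and $Z\ge0$ such that, for all $x\in Q$ and $t>0$,*

$$
p(x)=\mathbb E[a\cos(w^{\mathsf T}x+b)]\qquad\text{and}\qquad\mathbb P[\,|w^{\mathsf T}x|>tZ\,]\le2e^{-t^2/2}.
$$

*Moreover, $\mathbb E\|w\|_1=O(D\log(2D))$ and $\mathbb EZ=O(D)$.*

*Proof.* Choose a term $c\,x_{i_1}\cdots x_{i_r}$ of $p$ with probability $|c|$, where indices may repeat. Draw independent copies $(\omega_l,\theta_l)_{l\le r}$ of the pair in Lemma 5, and define

$$
a:=\operatorname{sign}(c)\lambda^r,\qquad w^{\mathsf T}x:=\sum_l\omega_lx_{i_l},\qquad b:=\sum_l\theta_l,\qquad Z^2:=\sum_l\omega_l^2 .
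$$

Then $|a|\le(1+1/D)^D\le e$. Given the chosen term, independence shows that $\lambda^re^{\mathrm i(w^{\mathsf T}x+b)}$ has mean $x_{i_1}\cdots x_{i_r}$. Taking real parts and averaging over terms gives the identity.

Given the term and the magnitudes $|\omega_l|$, the signs of the $\omega_l$ are independent and uniform. Hoeffding's inequality then gives the tail bound. Finally, $\mathbb E\|w\|_1\le D\,\mathbb E|\omega|$ and $\mathbb EZ^2\le D\,\mathbb E\omega^2$. ∎

### 3.2 Existence of a network of polynomial width

Sampling from Lemma 6 gives the cosine network directly. For ReLU, two changes keep the width small. We replace each cosine by a randomly shifted sawtooth with the same mean. We then keep only the teeth in the slab $|w^{\mathsf T}x|\le tZ$, which contains any fixed input with high probability.

*Proof of Theorem 4.* In each part we apply Lemma 1 with accuracy $\epsilon/2$ and $L:=7\|w\|_1$. Since $\mathbb EL=O(D\log(2D))$, the number $M$ has the stated order.

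*Part 1.* Take $h(x):=a\cos(w^{\mathsf T}x+b)$ and $N:=1$.

*Part 2.* Let $S(z):=\Lambda(1+2z/\pi)$, and let $\phi$ be an independent uniform variable on $[0,2\pi]$. By (1), $S(z)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}\cos(kz)$. Hence

$$
\cos z=\frac{\pi^2}4\,\mathbb E[\cos(\phi)\,S(z-\phi)] .
$$

Put $t:=\sqrt{2\ln(56/\epsilon)}$, let $\operatorname{clip}$ be the projection onto $[-tZ,tZ]$, and take

$$
h(x):=\frac{\pi^2}4\,a\cos(\phi)\,S\big(\operatorname{clip}(w^{\mathsf T}x)+b-\phi\big).
$$

This function is $L$-Lipschitz and satisfies $|h|\le e\pi^2/4<7$. Without clipping, its mean would be $p(x)$. So Lemma 6 gives $|\mathbb Eh(x)-p(x)|\le28e^{-t^2/2}=\epsilon/2$.

As a function of $w^{\mathsf T}x$, the function $h$ is piecewise linear and constant on each side of $[-tZ,tZ]$. It has at most $N:=tZ+3$ breakpoints, so it is a constant plus a combination of at most $N$ ReLUs. Lemma 1 gives an $\epsilon$-approximation of width $4M\,\mathbb EN=O(MDt)$.

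The output weights are $O(1)$. The hidden weights and biases are at most $\sum_jL_j$ and $\sum_jN_j$, respectively.

*Part 3.* Take $h$ as in Part 1 and $N:=\|w\|_1$. On $Q$, we have $|w_j^{\mathsf T}x|\le N_j$. On this interval, the degree-$(r-1)$ Taylor polynomial of $z\mapsto a_j\cos(z+b_j)$ has error at most $e(eN_j/r)^r$. This is at most $\epsilon/4$ for some $r=O(N_j+\log(1/\epsilon))$.

By Lemma 2, $r$ neurons approximate that polynomial to within $\epsilon/4$. Averaging over $j$ gives total error at most $\epsilon$ and the stated width. ∎

**Remark 1.** If $p$ has nonnegative coefficients, then $\|p\|_1=p(1,\dots,1)=\sup_Q|p|$. Thus every sum-product network with nonnegative weights and polynomial degree, whatever its size and depth, is approximated to error $\epsilon\sup_Q|p|$ by one hidden layer of width $\mathrm{poly}(d,1/\epsilon)$. The guarantee is additive, so it gives no relative accuracy where $p$ is small.

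## 4 Every shallow multiplier has width $(d/\epsilon^2)^{1-o(1)}$

We now show that the cosine network of Theorem 4 is nearly optimal among all networks with one hidden layer.

**Theorem 7.** *For every $\eta\in(0,1)$, there is $c>0$ such that, for all $d$ and all $\epsilon\in[2^{-cd},1/3]$,*

$$
W_*(d,\epsilon)\ge c\,(d/\epsilon^2)^{1-\eta}.
$$

For the rest of the section, fix a function $F(x)=\sum_{j=1}^mg_j(w_j^{\mathsf T}x)$ that $\epsilon$-approximates $\Pi$. We first note that

$$
m\ge d. \tag{2}
$$

Otherwise, some $v$ with $\|v\|_\infty=1$ is orthogonal to every $w_j$. Choose $s\in\{\pm1\}^d$ with $s_iv_i\ge0$ for all $i$. Then $s-v$ lies in $Q$ and has a zero coordinate. Hence $F(s)=F(s-v)$, while $|\Pi(s)-\Pi(s-v)|=1>2\epsilon$, a contradiction.

To go further, we must allow for individual terms of $F$ that are enormous and cancel each other. We therefore use only two facts: their sum is bounded, and its smoothed derivatives of order $k$ lie in the space

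$$
V_k:=\operatorname{span}\{w_1^{\otimes k},\dots,w_m^{\otimes k}\}.
$$

This space has dimension at most $m$, and it is the same near every vertex.

### 4.1 Smoothing the network near a vertex

Let $u\in\mathbb R^d$ have independent coordinates with density $\rho(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$. For an integer $n\ge1$ and a vertex $s\in\{\pm1\}^d$, define

$$
H_s(y):=\Pi(s)\Big(1+\frac2n\Big)^dF\Big(\frac{ns+y}{n+2}\Big),\qquad
G_s(y):=\mathbb EH_s(y+u),\qquad
P_s(y):=\prod_{i=1}^d\Big(1+\frac{s_iy_i}n\Big).
$$

Write $\epsilon':=e^{2d/n}\epsilon$, and let $\partial_I:=\prod_{i\in I}\partial/\partial y_i$ for $I\subseteq[d]$.

**Lemma 8.** *The function $G_s$ is smooth. There are an absolute constant $J$ and constants $C_k$ depending only on $k$ such that, for all $y\in Q$ and $k\ge1$:*

1. *$\nabla^kG_s(y)\in V_k$;*
2. *$|G_s(y)-P_s(y)|\le\epsilon'$;*
3. *$\sum_{|I|=k}|\partial_I(G_s-P_s)(y)|^2\le J^k(\epsilon')^2$;*
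4. *$\|\nabla^kG_s(y)\|\le C_ke^{2d/n}$.*

The proof, given in Appendix B, applies Bessel's inequality. This is why the last two bounds do not grow with the number of tensor entries.

### 4.2 Every shallow multiplier has width $\epsilon^{-2+o(1)}$

Near a vertex $s$, the product varies substantially along the direction $s$. An averaged derivative tensor of $G_s$ must therefore correlate with a tensor of signs determined by $s$. That derivative tensor has small norm, so a space of low dimension cannot provide the required correlation at every vertex.

**Proposition 9.** *There is an absolute constant $A\ge e$ such that, for all positive integers $n,k$ with $nk\le d$,*

$$
m\ge\tfrac14\min\{(n/e^2)^k,\ A^{-2k}\epsilon^{-2}\}.
$$

*Proof.* By fixing the surplus variables to $1$, we may assume $d=nk$. Then $\epsilon'=e^{2k}\epsilon$. Partition $[d]$ into blocks $B_1,\dots,B_k$ of size $n$, and let $I$ range over the $n^k$ sets that contain one index from each block.

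For $\tau\in[0,1]^k$, let $y_s(\tau)\in Q$ have $i$-th coordinate $\tau_ls_i$ when $i\in B_l$. Define two vectors indexed by $I$:

$$
T_s[I]:=\int_{[0,1]^k}(\partial_IG_s)(y_s(\tau))\,d\tau,\qquad z_s[I]:=\prod_{i\in I}s_i .
$$

By Lemma 8(1), all the $T_s$ lie in one subspace $V$ of dimension at most $m$.

By the chain rule, $\langle T_s,z_s\rangle$ is the integral of $\partial_{\tau_1}\cdots\partial_{\tau_k}G_s(y_s(\tau))$. Since $P_s(y_s(\tau))=\prod_l(1+\tau_l/n)^n$, Lemma 8(2) gives

$$
\langle T_s,z_s\rangle=\sum_{\tau\in\{0,1\}^k}(-1)^{k-\|\tau\|_1}G_s(y_s(\tau))\ge\big((1+1/n)^n-1\big)^k-2^k\epsilon'\ge1-2^k\epsilon'.
$$

Also, $|\partial_IP_s|\le(e/n)^k$ on $Q$. So Lemma 8(3) gives

$$
\|T_s\|\le(e/\sqrt n)^k+J^{k/2}\epsilon'.
$$

For a uniformly random vertex $s$, the coordinates of $z_s$ are orthonormal random variables. Hence $\mathbb E\|\operatorname{proj}_Vz_s\|^2=\dim V\le m$. For some $s$, we therefore have $\langle T_s,z_s\rangle\le\sqrt m\,\|T_s\|$. Combining these estimates and using $m\ge1$,

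$$
1\le\sqrt m\,\big((e/\sqrt n)^k+A^k\epsilon\big),\qquad A:=e^2(2+\sqrt J).
$$

The claim follows. ∎

### 4.3 Every shallow multiplier has width $d^{1-o(1)}/\epsilon^2$ at polynomial accuracy

To gain a factor of nearly $d$, we test the derivative at each vertex against exponentially many directions. The tests produce a matrix of rank at most $m$ that is close to diagonal.

This requires directions along which all the functions $G_s$ vary slowly at once. The next lemma, proved in Appendix B, supplies them. Its essential feature is that the power of $m$ does not depend on the order $K$.

**Lemma 10.** *If $v$ is a standard Gaussian vector in $\mathbb R^d$, then $\mathbb E\|\operatorname{proj}_{V_K}v^{\otimes K}\|^2\le(2K-1)!!\,m^2$ for every $K\ge1$.*

**Proposition 11.** *Fix $\gamma\in(0,1/4)$ and $\beta\ge1$. If $d$ is sufficiently large in terms of $\gamma$ and $\beta$, and $d^{-\beta}\le\epsilon\le1/3$, then $m\ge d^{1-5\gamma}/\epsilon^2$.*

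*Proof.* If $\epsilon\ge d^{-2\gamma}$, the claim follows from (2). So assume $\epsilon<d^{-2\gamma}$. We may also assume $m\le d^{1+2\beta}$, since otherwise there is nothing to prove. Use Lemma 8 with $n=d$, and set

$$
\delta:=d^{-\gamma},\qquad k:=\lceil\beta/\gamma\rceil,\qquad h:=d^{-\gamma/k},\qquad K:=\lceil(1+3\beta)k/\gamma\rceil .
$$

Then $K>k$, $\delta^k\le\epsilon$, and $d^{1+2\beta}h^K\le\epsilon$. Implied constants below depend only on $\gamma$ and $\beta$.

**Step 1: choosing directions.** Call $v\in\mathbb R^d$ *good* if

$$
\|v\|_\infty\le2\sqrt{\ln d},\qquad\|v\|_1\ge d/2,\qquad\|\operatorname{proj}_{V_K}v^{\otimes K}\|^2\le4(2K-1)!!\,m^2 .
$$

A standard Gaussian vector satisfies the first two conditions with probability $1-o(1)$. It satisfies the third with probability at least $3/4$, by Lemma 10 and Markov's inequality. So it is good with probability at least $1/2$.

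Draw $N:=\lfloor e^{\delta^2d/5}\rfloor$ independent Gaussian vectors $v^1,\dots,v^N$, each conditioned to be good. Let $s^a:=\operatorname{sign}(v^a)$. For $a\ne b$, the inequality

$$
|\langle s^a,v^b\rangle|\le\delta d \tag{3}
$$

fails with probability at most $4e^{-\delta^2d/2}$. By a union bound, we can fix good vectors that satisfy (3) for all $a\ne b$. Define the $N\times N$ matrix

$$
X_{ab}:=\big\langle\nabla^kG_{s^a}(0),\,(v^b)^{\otimes k}\big\rangle .
$$

By Lemma 8(1), $\operatorname{rank}X\le m$.

**Step 2: comparing $X$ with the derivatives of the product.** Fix $s=s^a$ and $v=v^b$, where $a=b$ is allowed. Put $z_i:=s_iv_i/d$, and define

$$
\varphi(t):=G_s(tv)-P_s(tv)=G_s(tv)-\prod_i(1+tz_i),\qquad|t|\le h .
$$

For large $d$, we have $tv\in Q$. Hence $|\varphi|\le e^2\epsilon$ by Lemma 8(2). Parts 1 and 4 of the same lemma give

$$
\Big|\frac{d^K}{dt^K}G_s(tv)\Big|\le\|\nabla^KG_s(tv)\|\cdot\|\operatorname{proj}_{V_K}v^{\otimes K}\|=O(m).
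$$

The $K$-th derivative of $\prod_i(1+tz_i)$ has magnitude at most $e\|z\|_1^K\le e\|v\|_\infty^K$. Thus $|\varphi^{(K)}|=O(d^{1+2\beta})$.

It follows that the degree-$(K-1)$ Taylor polynomial of $\varphi$ at $0$ is bounded on $[-h,h]$ by $O(\epsilon+d^{1+2\beta}h^K)=O(\epsilon)$. Rescale this interval to $[-1,1]$. Since all norms on polynomials of degree less than $K$ are equivalent, we get $|\varphi^{(k)}(0)|=O(\epsilon h^{-k})$. In other words,

$$
X_{ab}=k!\,e_k(z)+O(\epsilon d^\gamma), \tag{4}
$$

where $e_k$ is the $k$-th elementary symmetric polynomial.

**Step 3: $X$ is nearly diagonal.** Suppose $a=b$. Then $z$ is nonnegative and $\|z\|_1\ge1/2$. So, for large $d$,

$$
k!\,e_k(z)\ge(\|z\|_1-k\|z\|_\infty)^k\ge3^{-k}.
$$

Since $\epsilon d^\gamma\le d^{-\gamma}$, equation (4) gives $X_{aa}=\Omega(1)$.

Now suppose $a\ne b$, and let $p_j:=\sum_iz_i^j$. By (3), $|p_1|\le\delta$. For $j\ge2$, we have $|p_j|\le\|z\|_2^j\le\delta^j$, because $\|z\|_2\le2\sqrt{(\ln d)/d}$. Newton's identities state that

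$$
l\,e_l(z)=\sum_{j=1}^l(-1)^{j-1}e_{l-j}(z)\,p_j .
$$

By induction, $|e_l(z)|\le\delta^l$ for every $l$. In particular $|e_k(z)|\le\epsilon$, and (4) gives $|X_{ab}|=O(\epsilon d^\gamma)$.

Divide each row of $X$ by its diagonal entry. The off-diagonal entries are then at most $\xi:=C\epsilon d^\gamma$ in magnitude, for a constant $C\ge1$. For large $d$, we have $N^{-1/2}\le\xi<1/2$. Lemma 3 yields

$$
m\ge\operatorname{rank}X=\Omega\Big(\frac{d^{1-2\gamma}}{\epsilon^2d^{2\gamma}\log d}\Big),
$$

which exceeds $d^{1-5\gamma}/\epsilon^2$ for large $d$. ∎

The two propositions together cover the range of Theorem 7.

*Proof of Theorem 7.* The hypothesis $2^{-cd}\le1/3$ implies $d\ge1/c$. So, by decreasing $c$, we may assume that $d$ is as large as needed.

If $\epsilon\ge d^{-1/\eta}$, apply Proposition 11 with $\gamma=\eta/5$ and $\beta=1/\eta$. It gives $m\ge d^{1-\eta}/\epsilon^2$, which suffices.

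Otherwise, set

$$
n:=\lceil e^2A^{4/\eta}\rceil,\qquad k:=\Big\lceil\frac{\eta\ln(1/\epsilon)}{2\ln A}\Big\rceil .
$$

Since $k\le2\ln(1/\epsilon)\le2cd$, we have $nk\le d$ once $c\le1/(2n)$. Moreover, $(n/e^2)^k\ge\epsilon^{-2}$ and $A^{2k}\le A^2\epsilon^{-\eta}$. Proposition 9 gives $m\ge\epsilon^{-2+\eta}/(4A^2)$. Finally, $d\le\epsilon^{-\eta}$ implies $\epsilon^{-2+\eta}\ge(d/\epsilon^2)^{1-\eta}$. ∎

**Remark 2.** By rescaling, error $1/3$ on $[-R,R]^d$ is equivalent to error $\epsilon=R^{-d}/3$ on $Q$. Let $R\ge1$. For large $d$, Theorem 7 with $\eta=1/2$ and monotonicity in $\epsilon$ show that width $\Omega(\min\{R^d,2^{cd}\})$ is necessary. Theorem 4 shows that width $\mathrm{poly}(d,R^d)$ suffices. Hence, for each activation in Theorem 4, polynomial width is possible exactly when $R=1+O(\log d/d)$.

## 5 Two hidden layers reach every accuracy with $O(d^2)$ neurons

We finally consider the limit of vanishing error. Rolnick and Tegmark (2018) study networks without biases whose activation has nonzero Taylor coefficients at the origin. For fixed $k$, they show that $k$ hidden layers with $O(d^{(k-1)/k}2^{d^{1/k}})$ neurons approximate $\Pi$ arbitrarily well, and they conjecture that the least such number is $2^{\Theta(d^{1/k})}$. The next theorem refutes this for every $k\ge2$.

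**Theorem 12.** *Let $\sigma$ be regular at $z_0$, and let $k\ge2$. For all $R,\epsilon>0$, there is a network with $k$ hidden layers and at most $2(d+1)^2+2(k-2)$ neurons that is within $\epsilon$ of $\Pi$ on $[-R,R]^d$. If $z_0=0$, the network has no biases.*

Writing a product as the exponential of a sum of logarithms usually makes the width depend on the accuracy. We avoid this by applying the identity to $\prod_i(1+tx_i)$ as a formal power series in $t$. Only finitely many terms of each series then matter.

*Proof.* Define

$$
\ell(z):=\sum_{j=1}^d\frac{(-1)^{j-1}z^j}j,\qquad E(z):=\sum_{j=0}^d\frac{z^j}{j!},\qquad\Phi(t,x):=E\Big(\sum_{i=1}^d\ell(tx_i)\Big).
$$

The polynomial $\Phi$ agrees with $\prod_i(1+tx_i)$ modulo $t^{d+1}$, so its coefficient of $t^d$ is $\Pi(x)$. Taking a finite difference of order $d$ gives

$$
\frac1{d!\,\tau^d}\sum_{l=0}^d(-1)^{d-l}\binom dl\Phi(l\tau,x)=\Pi(x)+O(\tau) \tag{5}
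$$

as $\tau\to0$, uniformly on $[-R,R]^d$. Fix $\tau$ so that the error is at most $\epsilon/4$.

The $d+1$ quantities $y_l(x):=\sum_i\ell(l\tau x_i)$ take values in a bounded interval. By Lemma 2, $d+1$ neurons approximate $E$ arbitrarily well on a neighborhood of that interval. Use one such group for each term of (5), with total added error at most $\epsilon/4$. These $(d+1)^2$ neurons form the second hidden layer.

The first hidden layer consists of the $d(d+1)$ neurons $\sigma(z_0+jhx_i)$, for $0\le j\le d$ and $i\in[d]$. By Lemma 2, every $y_l$ is a uniform limit, as $h\to0$, of linear combinations of these same neurons. The second layer is already fixed and continuous. So, for small $h$, substituting these combinations adds error at most $\epsilon/4$.

Each further hidden layer approximates the identity with two neurons, again by Lemma 2. Together these layers add error at most $\epsilon/4$. Every bias in the construction equals $z_0$. ∎

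**Remark 3.** The weights in Theorem 12 grow as $\epsilon\to0$, as they do in the constructions of Rolnick and Tegmark. Their conjecture places no bound on the weights.

## 6 Conclusion and future work

We have shown that, at any accuracy with $\log(1/\epsilon)=o(d)$, the best network with one hidden layer multiplies $d$ numbers using $(d/\epsilon^2)^{1+o(1)}$ neurons. With smooth activations, a second hidden layer removes the dependence on accuracy altogether.

Two quantitative questions remain. For ReLU networks at polynomial accuracy, the optimal width lies between $d^{1-o(1)}/\epsilon^2$ and $\tilde O(d^2/\epsilon^2)$. Our lower bound counts only distinct directions, so improving it substantially would require counting breakpoints as well. At accuracy $\epsilon=2^{-\alpha d}$ with $\alpha>0$ fixed, our results give $W_*=2^{\Theta(d)}$, but they do not determine the exponent as a function of $\alpha$.

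## References

- N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 2003.
- N. Ardeshir, D. Hsu, and C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. *COLT*, 2023.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
- M. Blanchard and M. A. Bennouna. The representation power of neural networks: breaking the curse of dimensionality. arXiv:2012.05451, 2020.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv preprint, 2015.
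- H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 2017.
- V. E. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 1999.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018.
- N. Saxena. Diagonal circuit identity testing and lower bounds. *ICALP*, 2008.
- I. Shapira. Expressivity of shallow and deep neural networks for polynomial approximation. arXiv preprint, 2023.
- A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 2001.
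- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Proofs for Section 2

*Proof of Lemma 1.* Draw $M$ independent copies. By Markov's inequality, the bounds on $\sum_jL_j$ and $\sum_jN_j$ both hold with probability at least $1/2$.

Take a net of $Q$ with $\ell_\infty$-radius $\epsilon/(10L_0)$ and at most $(1+10L_0/\epsilon)^d$ points. By Hoeffding's inequality, the error at a given net point exceeds $\epsilon/2$ with probability at most $2e^{-M\epsilon^2/392}$. For $M$ of the stated order, these probabilities sum to less than $1/2$.

Fix an outcome in which none of these bounds fails. The difference between the sample average and $\mathbb Eh$ is $5L_0$-Lipschitz and has magnitude at most $\epsilon/2$ on the net. It therefore has magnitude at most $\epsilon$ on $Q$. ∎

*Proof of Lemma 2.* By linearity, it suffices to treat $q(z)=z^j$ with $j\le r$. Since Vandermonde matrices are invertible, there are $c_0,\dots,c_r$ with $\sum_lc_l\,l^i=\mathbb 1\{i=j\}$ for $0\le i\le r$, where $0^0=1$. Taylor's theorem gives

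$$
\sum_{l=0}^rc_l\,\sigma(z_0+lhz)=\frac{\sigma^{(j)}(z_0)}{j!}h^jz^j+O(h^{r+1}),
$$

uniformly for bounded $z$. Divide by $\sigma^{(j)}(z_0)h^j/j!$ and let $h\to0$. ∎

## B Proofs for Section 4

*Proof of Lemma 8.* The function $H_s$ is a sum of ridge functions with directions $w_1,\dots,w_m$. Convolving with a smooth, compactly supported density turns each term into a smooth function of $w_j^{\mathsf T}y$. Its $k$-th derivative is a multiple of $w_j^{\otimes k}$, which proves part 1.

For $y\in[-2,2]^d$, the point $(ns+y)/(n+2)$ lies in $Q$. Replacing $F$ by $\Pi$ in the definition of $H_s$ gives exactly $P_s$. Hence

$$
|H_s-P_s|\le\epsilon'\quad\text{and}\quad|H_s|\le2e^{2d/n}\qquad\text{on }[-2,2]^d .
$$

The polynomial $P_s$ is multilinear, and the coordinates of $u$ are independent with mean zero. So $\mathbb EP_s(y+u)=P_s(y)$, and part 2 follows.

For a multi-index $\alpha$, let $\psi_\alpha(u):=\prod_i\rho^{(\alpha_i)}(u_i)/\rho(u_i)$. Differentiating the convolution shows that, for every continuous $H$,

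$$
\partial^\alpha\,\mathbb EH(y+u)=(-1)^{|\alpha|}\,\mathbb E[H(y+u)\,\psi_\alpha(u)]. \tag{6}
$$

For $a\ge1$, the variable $\rho^{(a)}(u_i)/\rho(u_i)$ has mean $\int\rho^{(a)}=0$. It has finite variance, because it is a rational function of $u_i$ with poles only at $\pm1$. Consequently, $\psi_\alpha$ and $\psi_{\alpha'}$ are orthogonal whenever $\alpha$ and $\alpha'$ have different supports.

Let $J:=\int(\rho')^2/\rho$. As $\alpha$ ranges over the indicator vectors of sets of size $k$, the $\psi_\alpha$ are orthogonal and have squared norm $J^k$. Bessel's inequality and (6), with $H=H_s-P_s$, give part 3.

For part 4, group the multi-indices of order $k$ by their ordered list of nonzero entries. There are at most $2^k$ groups. Within a group, the supports are distinct, so the $\psi_\alpha$ are orthogonal, and their norms are bounded in terms of $k$ alone. Apply Bessel's inequality and (6) to each group with $H=H_s$. Each multi-index accounts for at most $k!$ entries of $\nabla^kG_s$, which proves the claim. ∎

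*Proof of Lemma 10.* By summing over an orthonormal basis of $V_K$, it suffices to show that every $T\in V_K$ with $\|T\|=1$ satisfies

$$
\mathbb E\langle T,v^{\otimes K}\rangle^2\le(2K-1)!!\,m .
$$

Wick's formula expresses the left side as a sum over the $(2K-1)!!$ pairings of the indices of two copies of $T$. Since $T$ is symmetric, a pairing with $l$ pairs inside each copy contributes $\|T^{(l)}\|^2$, where

$$
T^{(l)}[\mathbf j]:=\sum_{\mathbf i\in[d]^l}T[\mathbf i,\mathbf i,\mathbf j],\qquad\mathbf j\in[d]^{K-2l}.
$$

It remains to show that $\|T^{(l)}\|^2\le m$. For a unit tensor $S$ of order $K-2l$, define the $d^l\times d^l$ matrix

$$
Y[\mathbf i,\mathbf i']:=\sum_{\mathbf j}T[\mathbf i,\mathbf i',\mathbf j]\,S[\mathbf j].
$$

By Cauchy–Schwarz, its Frobenius norm is at most $1$. It is a linear combination of the matrices $w_j^{\otimes l}(w_j^{\otimes l})^{\mathsf T}$, so its rank is at most $m$. Hence $\langle T^{(l)},S\rangle=\operatorname{tr}Y\le\sqrt m$. Taking the supremum over $S$ completes the proof. ∎
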